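\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\bE{\bar{\mathbb{E}}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Sampling stationary nonlinear Fokker-Planck systems with unequal
particle numbers: the critical exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tang and Zhang showed that a stationary two-species nonlinear Fokker-Planck system can be solved by sampling the equilibrium of a particle system, provided that the kernels are bounded, the temperature is high, and the two species have the same number of particles. We ask whether the last condition matters. With unequal numbers the mean field equation is the same, but the particle dynamics is irreversible. We show on the torus that the answer depends on the H\"older regularity of the kernels, with critical exponent exactly $1/3$. For kernels that are small in $C^\alpha$, $\alpha>1/3$, and comparable particle numbers, the invariant measure is within bounded relative entropy of the tensorized stationary solution. In contrast, there are arbitrarily small $C^{1/3}$ kernels for which one extra particle makes each species collapse to a point as the Fourier cutoff is removed along a sequence. A heat bath sampler avoids this failure for all small bounded kernels and all particle numbers.
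\end{abstract}

\section{Introduction}

Mixtures of interacting species are described at equilibrium by coupled nonlinear Fokker-Planck equations. For two species with probability densities $\rho_1,\rho_2$, these are
\begin{equation}\label{eq:pde}
\begin{split}
&\nabla\cdot\big(\rho_1\nabla(U_1+W_1*\rho_1+W_c*\rho_2)\big)+\beta^{-1}\Delta\rho_1=0,\\
&\nabla\cdot\big(\rho_2\nabla(U_2+W_2*\rho_2+W_c*\rho_1)\big)+\beta^{-1}\Delta\rho_2=0,
\end{split}
\end{equation}
where $U_1,U_2$ are external potentials and $W_1,W_2,W_c$ are even kernels. A particle method replaces the densities by the empirical measures of $N_1$ particles $X_i$ and $N_2$ particles $Y_j$:
\begin{equation}\label{eq:sde}
\begin{split}
dX_i&=-\Big(\nabla U_1(X_i)+\sum_{k\ne i}\frac{\nabla W_1(X_i-X_k)}{N_1-1}
+\sum_{j}\frac{\nabla W_c(X_i-Y_j)}{N_2}\Big)dt+\sqrt{2/\beta}\,dB_i,\\
dY_j&=-\Big(\nabla U_2(Y_j)+\sum_{k\ne j}\frac{\nabla W_2(Y_j-Y_k)}{N_2-1}
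+\sum_{i}\frac{\nabla W_c(Y_j-X_i)}{N_1}\Big)dt+\sqrt{2/\beta}\,dB'_j.
\end{split}
\end{equation}
For fixed smooth kernels, the mean field limit does not depend on how $N_1$ and $N_2$ tend to infinity. One therefore expects to be free to spend more particles on the species of greater interest.

Li, Tang and Zhang \cite{LTZ} proposed to solve \eqref{eq:pde} by sampling the invariant measure of \eqref{eq:sde}. For $N_1=N_2$ this is a Gibbs measure. They proved that at high temperature its entropy relative to $\rho_1^{\otimes N_1}\otimes\rho_2^{\otimes N_2}$ stays bounded \cite[Theorem 4.1]{LTZ}, and their proof uses only the sup norms of the kernels. They remarked that the argument needs equal numbers \cite[Remark 4.1]{LTZ}. We ask whether the \emph{conclusion} needs them. (The Poisson-Boltzmann experiments in \cite{LTZ} have unequal numbers, but there the ratio is dictated by the masses of the species and a Gibbs measure is still available. Our question concerns a ratio chosen freely for a fixed equation.)

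When $N_1\neq N_2$, the force of $Y_j$ on $X_i$ no longer balances the force of $X_i$ on $Y_j$. Such a system is equivalent to one whose species are held at different temperatures \cite{Ivlev}, and its invariant measure is in general not explicit. The recent uniform estimates for singular kernels \cite{DJ,WZ,DGR} concern Gibbs measures and their partition functions, so they do not apply. Entropy methods that allow non-gradient drifts need control of the force. This includes the results on uniform in time and on non-exchangeable propagation of chaos \cite{LL,LYZ}. The method of Jabin and Wang \cite{JW}, see also \cite{GLM}, allows a force in $W^{-1,\infty}$ whose divergence is in $W^{-1,\infty}$. For the force $-\nabla W$, this already requires $W\in C^\alpha$ for every $\alpha<1$.

In this paper we determine, on the torus, how much regularity is needed. If the kernels are small in $C^\alpha$ for some $\alpha>1/3$ and $N_1,N_2$ are comparable, the entropy bound remains true, and the dynamics reaches it in logarithmic time (Theorem \ref{thm:positive}). At $\alpha=1/3$ it fails for every pair $N_1\ne N_2$. In fact, by a perturbation of the kernels that is arbitrarily small in $C^{1/3}$, one can make the system sample as if $W_1$ and $W_2$ had been replaced by any prescribed smooth even kernels (Theorem \ref{thm:ratchet}). We deduce that a single choice of small $C^{1/3}$ kernels produces collapse for all $N_1>N_2$ (Theorem \ref{thm:collapse}). Finally, we show that bounded kernels can still be treated if the diffusion is replaced by heat bath updates (Theorem \ref{thm:bath}).

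Several ideas in the proofs come from elsewhere. The failure is a ratchet effect, that is, a net drift generated by two temperatures in an asymmetric periodic potential \cite{Reimann}. We compute it with the perturbed test functions of homogenization \cite{BLP}. The drift is cubic in the kernels and contains one derivative. The same count gives the exponent $1/3$ in Onsager's conjecture \cite{CET}, and our lacunary example is similar in spirit to that of Eyink \cite{Eyink}. For the positive result we compare with a correlated reference measure, as Bresch, Jabin and Wang do in the gradient case \cite{BJW}. Here this measure has to be constructed, and we do so by a frequency decomposition in the spirit of paracontrolled calculus \cite{GIP}. In a fixed dimension, diffusions with distributional drift are understood for regularity above $-1/2$ \cite{FIR}, and above $-2/3$ when additional quadratic data are supplied \cite{DD,CC}. In our construction a cancellation controls the quadratic term, and all estimates are uniform in the number of particles.

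Section \ref{sec:setup} fixes the notation and collects some standard tools. Section \ref{sec:positive} proves convergence above the exponent $1/3$, and Section \ref{sec:negative} proves failure at this exponent. Section \ref{sec:bath} treats the heat bath sampler.

\section{Setup and properties of the invariant measure and stationary solutions}\label{sec:setup}

\subsection{The particle system with unequal numbers}

We absorb $\beta$ into the potentials and the time variable. Thus $\beta=1$, and high temperature corresponds to small kernels. Except in Section \ref{sec:bath}, the particles live on $\T^d=(\R/2\pi\mathbb Z)^d$ and $U_1,U_2$ are smooth. We write $W=(W_1,W_2,W_c)$. A norm of $W$ means the largest norm of its components, and the $C^\alpha$ norm includes the sup norm. We use \eqref{eq:sde} only with smooth kernels. The issue is which norm of $W$ enters the estimates.

Let $N_1,N_2\ge2$ and $N=N_1+N_2$. Label the particles by $I=\{1,\dots,N\}=I_1\cup I_2$, where $|I_a|=N_a$. A particle index on $U$, $\rho$ or $V$ refers to the species of that particle. For $i\ne j$ with $j\in I_a$, put
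\[
(m_{ij},W_{ij})=\Big(\frac1{N_a-1},W_a\Big)\ \text{ if } i\in I_a,
\qquad (m_{ij},W_{ij})=\Big(\frac1{N_a},W_c\Big)\ \text{ if } i\notin I_a .
\]
The generator of \eqref{eq:sde} is $\Delta+b\cdot\nabla$, where
\[
b_i(x)=-\nabla U_i(x_i)-\sum_{j\ne i}m_{ij}\nabla W_{ij}(x_i-x_j).
\]
By ellipticity and compactness there is a unique invariant probability measure $\pi_W$, and it has a smooth positive density. It is the only probability measure satisfying
\begin{equation}\label{eq:stat}
\int(\Delta\varphi+b\cdot\nabla\varphi)\,d\pi_W=0\qquad\text{for all }\varphi\in C^\infty(\T^{dN}).
\end{equation}
Comparing mixed derivatives shows that $b$ is a gradient only if $N_1=N_2$ or $W_c$ is constant.

\subsection{The stationary solution and the relative entropy}

A stationary pair is a pair of probability densities $\rho_a=e^{-V_a}$ such that, up to additive constants,
\begin{equation}\label{eq:pair}
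V_1=U_1+W_1*\rho_1+W_c*\rho_2,\qquad V_2=U_2+W_2*\rho_2+W_c*\rho_1 .
\end{equation}
Suppose that $\|W\|_\infty\le1/8$. The map $V\mapsto e^{-V}/\int e^{-V}$ is $2$-Lipschitz from $L^\infty$ to $L^1$, so \eqref{eq:pair} is a fixed point equation for a contraction. Hence the pair exists, is unique, and depends continuously on $W\in L^\infty$. Moreover $\|\nabla(f*\rho_a)\|_\infty\le\|f\|_\infty\|\nabla\rho_a\|_{L^1}$, and \eqref{eq:pair} gives
\begin{equation}\label{eq:gradV}
\|\nabla\rho_a\|_{L^1}\le\|\nabla V_a\|_\infty\le2\max(\|\nabla U_1\|_\infty,\|\nabla U_2\|_\infty).
\end{equation}

Let $\bar\rho=\rho_1^{\otimes N_1}\otimes\rho_2^{\otimes N_2}$, and let $\bE$ be the expectation under $\bar\rho$. We write $\cH(p\mid q)=\int\log(dp/dq)\,dp$ for the unscaled relative entropy, and $p_J$ for the marginal of $p$ on the variables $x_J=(x_i)_{i\in J}$. We use Han's inequality \cite[Chapter 4]{BLM} in the two equivalent forms
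\begin{equation}\label{eq:han}
\begin{split}
&\cH(p\mid\bar\rho)\le\sum_i\E_p\,\cH\big(p(\cdot\mid x_{I\setminus i})\mid\rho_i\big),\\
&\sum_i\cH(p_{I\setminus i}\mid\bar\rho_{I\setminus i})\le(N-1)\cH(p\mid\bar\rho).
\end{split}
\end{equation}
The next lemma is a version of the change of measure used in \cite{JW,LTZ}. It holds for any product of $N$ probability measures.

\begin{lemma}\label{lem:fluct}
Let $J\subset I$ and let $F$ be bounded. Suppose that $|\bE[F\mid x_J]|\le M/N$, and that changing one variable $x_k$ with $k\notin J$ changes $F$ by at most $M/N$. Then, for every probability measure $p$,
\[
\|F\|_{L^2(p)}\le3Mh_p,\qquad\text{where}\quad h_p:=\Big(\frac{\cH(p\mid\bar\rho)+1}{N}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z=N(F-\bE[F\mid x_J])^2/M^2$. The bounded differences inequality \cite[Theorem 6.2]{BLM}, applied conditionally on $x_J$, gives $\bar\rho(Z>s)\le2e^{-2s}$. Hence $\bE e^Z\le3$, and the variational formula for the entropy gives $\E_pZ\le\cH(p\mid\bar\rho)+\log3$.
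\end{proof}

For probability densities $p,\rho$ and a bounded function $\psi$, we will also use
\begin{equation}\label{eq:hell}
\Big|\int\psi\,(p-\rho)\Big|\le2\|\psi\|_{L^2(p)}\cH(p\mid\rho)^{1/2}+\|\psi\|_\infty\cH(p\mid\rho).
\end{equation}
This follows from $|p-\rho|\le2\sqrt p\,|\sqrt p-\sqrt\rho|+|\sqrt p-\sqrt\rho|^2$ and $\int|\sqrt p-\sqrt\rho|^2\le\cH(p\mid\rho)$.

\subsection{Frequency decomposition}

Fix a smooth radial function $\chi$ equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$. For a function $f$ on a torus, define $f_{\le n}$ by the Fourier multiplier $\chi(2^{-n}k)$. Put $f_{>n}=f-f_{\le n}$, $f_0=f_{\le0}$, and $f_n=f_{\le n}-f_{\le n-1}$ for $n\ge1$. For $s\in\R$ let $|f|_s=\sup_n2^{ns}\|f_n\|_\infty$. We recall the following facts \cite[Chapter 2]{BCD}. They will be used only in dimension at most $3d$.
\begin{itemize}
\item[(F1)] For $0<s<1$, the norm $|f|_s$ is equivalent to $\|f\|_{C^s}$, and
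\[
\|f_{>n}\|_\infty+2^{-n}\|\nabla f_{\le n}\|_\infty\le C2^{-ns}|f|_s.
\]
For $s\le0$, one has $|f|_s\le C\|f\|_\infty$.
\item[(F2)] Suppose that $\|F^{(n)}\|_\infty\le2^{-ns}$ and that $F^{(n)}$ has spectrum in $\{c2^n\le|k|\le C2^n\}$. Then $|\sum_nF^{(n)}|_s\le C'$. If $s>0$, the lower bound on the spectrum is not needed.
\item[(F3)] One has $|\nabla f|_{s-1}+|\nabla\Delta^{-1}f|_{s+1}\le C|f|_s$, where $\Delta^{-1}$ annihilates constants.
\end{itemize}

\section{Convergence for H\"older exponents above \texorpdfstring{$1/3$}{1/3}}\label{sec:positive}

Our first result extends \cite[Theorem 4.1]{LTZ} to unequal particle numbers.

\begin{theorem}\label{thm:positive}
Let $1/3<\alpha<1$, $\kappa\ge1$ and $\Lambda>0$. There are $\delta_0,C>0$, depending only on $d,\alpha,\kappa,\Lambda$, with the following property. If $W$ is smooth and even, and
\[
\delta:=\|W\|_{C^\alpha}\le\delta_0,\qquad \max_a\|\nabla U_a\|_\infty\le\Lambda,\qquad\kappa^{-1}\le N_1/N_2\le\kappa,
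\]
then
\begin{equation}\label{eq:main}
\cH(\pi_W\mid\bar\rho)\le C\delta^2 .
\end{equation}
Moreover, the law $p_t$ of \eqref{eq:sde}, started from a smooth positive density $p_0$, satisfies
\begin{equation}\label{eq:maindyn}
\cH(p_t\mid\bar\rho)\le3e^{-t/C}\cH(p_0\mid\bar\rho)+C\delta\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

Decreasing $\alpha$ if necessary, we assume that $1/3<\alpha<1/2$. Throughout this section, constants depend only on $d,\alpha,\kappa,\Lambda$, and $\delta_0$ is as small as needed.

The plan is to find a density $\nu$, close to $\bar\rho$, that is invariant for a drift $b-R$ with $R$ small. We construct $\nu$ from corrections involving two or three particles. This needs some notation.

Call a function $f$ \emph{centered} if $\bE[f\mid x_i]=0$ for all $i$. Call a vector field $v$ centered if $\bE[v_i\mid x_i]=0$ for all $i$. If $f$ depends only on $x_A$, then
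\[
\Pi f:=f-\bE f-\sum_{i\in A}\big(\bE[f\mid x_i]-\bE f\big)
\]
is centered. For $|A|\le3$ we have $\|\Pi f\|_\infty\le C\|f\|_\infty$ and $\|\nabla\Pi f\|_\infty\le C\|\nabla f\|_\infty$. For a matrix field $S$ with $d\times d$ blocks $S_{ij}$, let $\dv_j$ be the divergence of the rows in the variable $x_j$, and put
\[
D_jS_{ij}=\dv_jS_{ij}-S_{ij}\nabla V_j(x_j),\qquad(DS)_i=\sum_jD_jS_{ij}.
\]
Thus $DS=\bar\rho^{-1}\dv(\bar\rho S)$, and $D_jS_{ij}$ integrates to zero against $\rho_j(dx_j)$.

For a pair $e=\{i,j\}$ let $w^e(x)=W_{ij}(x_i-x_j)$. Let $v^e$ be the vector field whose only nonzero components are $v_i^e=-m_{ij}\nabla_i\Pi w^e$ and $v_j^e=-m_{ji}\nabla_j\Pi w^e$. For each $i$, the weights $m_{ij}$ sum to one over either species. Hence \eqref{eq:pair} gives
\begin{equation}\label{eq:bsplit}
b=\nabla\log\bar\rho+\sum_ev^e .
\end{equation}

The corrections are indexed by $\cT=\cT_1\cup\cT_2$. Here $\cT_1$ is the set of pairs $e$, and $\cT_2$ is the set of ordered couples $(e,e')$ with $e\cap e'\ne\emptyset$. Each $\tau\in\cT$ has a support, a weight and an exponent:
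\[
(A_\tau,\omega_\tau,\alpha_\tau)=
\begin{cases}(e,\ N^{-1},\ \alpha),&\tau=e,\\ (e\cup e',\ N^{-2},\ 2\alpha),&\tau=(e,e').\end{cases}
\]
We call the indices $(e,e)$ \emph{exceptional}. We have $m_{ij}\le C/N$ and, for $i\neq k$,
\begin{equation}\label{eq:count}
\sum_{\tau:\,i\in A_\tau}\omega_\tau\le C,\qquad
\sum_{\tau:\,i,k\in A_\tau}\omega_\tau\le\frac CN,\qquad
\sum_{\tau\text{ exceptional}:\,i\in A_\tau}\omega_\tau\le\frac CN .
\end{equation}

\begin{lemma}[Local corrections]\label{lem:local}
For each $\tau\in\cT$ there are a function $\Theta^\tau$, splittings $\Theta^\tau=\Theta_n^{\tau,-}+\Theta_n^{\tau,+}$ for $n\ge0$, and antisymmetric matrix fields $S^{\tau,n}$ with sum $S^\tau=\sum_{n\ge0}S^{\tau,n}$, with the following properties. They are smooth and depend only on $x_{A_\tau}$, the blocks $S_{ij}^{\tau,n}$ vanish unless $i,j\in A_\tau$, and:
\begin{itemize}
\item[(a)] $|\Theta^\tau|\le C\delta\omega_\tau$ and
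\[
|\Theta_n^{\tau,+}|+|S^{\tau,n}|+2^{-n}\big(|\nabla\Theta_n^{\tau,-}|+|\nabla S^{\tau,n}|\big)\le C\delta\omega_\tau2^{-n\alpha_\tau}.
\]
\item[(b)] Define
\begin{equation}\label{eq:Q}
Q_i^{\tau,\tau'}=\sum_j\sum_{n\ge0}\Big(\mathbf 1_{\{A_{\tau'}\cap\{i,j\}\ne\emptyset\}}\,\Theta_n^{\tau',+}D_jS_{ij}^{\tau,n}-S_{ij}^{\tau,n}\nabla_j\Theta_n^{\tau',-}\Big)
\end{equation}
and $v^{(e,e')}=-Q^{e,e'}$. Then $r^\tau:=v^\tau+\nabla\Theta^\tau-DS^\tau$ satisfies $|r^\tau|\le C\delta\omega_\tau$.
\item[(c)] If $\tau$ is not exceptional, then $\Theta_n^{\tau,\pm}$ and $r^\tau$ are centered.
\end{itemize}
\end{lemma}

Since the data are smooth, the series in $n$ below converge in every $C^k$ and may be rearranged and differentiated termwise. We also record a consequence of \eqref{eq:Q}. Suppose that $A_\tau\cap A_{\tau'}=\{l\}$ and that $\Theta_n^{\tau',\pm}$ are centered. Then $\Theta_n^{\tau',+}$ and $\nabla_l\Theta_n^{\tau',-}$ have zero conditional mean given $x_{A_\tau}$, so
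\begin{equation}\label{eq:leaf}
\bE[Q^{\tau,\tau'}\mid x_{A_\tau}]=0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:local}]
\emph{Step 1: pairs.} Let $e=\{i,j\}$ and $w=w^e$. We write $w_n$, $w_{\le n}$, $w_{>n}$ for the frequency pieces of $W_{ij}$ on $\T^d$, evaluated at $x_i-x_j$. Put $\bar m_e=(m_{ij}+m_{ji})/2$ and $\tilde m_{ij}=(m_{ij}-m_{ji})/2$, and define
\[
\Theta^e=\bar m_e\Pi w,\qquad\Theta_n^{e,+}=\bar m_e\Pi w_{>n},\qquad
S_{ij}^{e,n}=-S_{ji}^{e,n}=\tilde m_{ij}w_n\,\mathrm{Id},
\]
with zero diagonal blocks. Then (a) follows from (F1). Since $\nabla_iw+\nabla_jw=0$,
\[
r_i^e=\tilde m_{ij}\big(\nabla(W_{ij}*\rho_j)(x_i)+w\,\nabla V_j(x_j)\big).
\]
This is bounded by $C\delta/N$ by \eqref{eq:gradV}, and its integral against $\rho_j(dx_j)$ vanishes. This proves (b) and (c) for $\tau=e$.

\emph{Step 2: the quadratic term.} We claim that, on the torus of the variables $x_{e\cup e'}$,
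\begin{equation}\label{eq:null}
|Q^{e,e'}|_{2\alpha-1}\le C\delta^2N^{-2}\qquad\text{for }(e,e')\in\cT_2.
\end{equation}
Only the components with index in $e=\{i,j\}$ are nonzero. With $w'=w^{e'}$,
\[
Q_i^{e,e'}=\tilde m_{ij}\bar m_{e'}\sum_n\Big((\Pi w'_{>n})\big(\nabla_jw_n-w_n\nabla V_j\big)-w_n\nabla_j\Pi w'_{\le n}\Big).
\]
By \eqref{eq:gradV}, $\|(\rho_a)_{>n}\|_{L^1}\le C2^{-n}$. Since the conditional means of $w'$ are convolutions with $\rho_1$ or $\rho_2$, we obtain
\[
|(\Pi-1)w'_{>n}|\le C\delta2^{-n},\qquad|\nabla(\Pi-1)w'_{\le n}|\le C\delta.
\]
We may therefore drop $\Pi$ and the term with $\nabla V_j$, changing the sum by at most $C\delta^2$ in sup norm. What remains of the sum is
\[
\Sigma=\sum_{n\ge0}\big(w'_{>n}\nabla_jw_n-w_n\nabla_jw'_{\le n}\big)
=\sum_{n\ge1}w'_n\nabla_jw_{\le n-1}-\sum_{n\ge0}w_n\nabla_jw'_{\le n}.
\]
The $n$th terms on the right are bounded by $C\delta^22^{n(1-2\alpha)}$ and have spectrum in $\{|k|\le C2^n\}$.

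If $e\ne e'$, each of $w,w'$ depends on a variable on which the other does not. For $n\geq1$, the frequency of $w_n$ or $w'_n$ in that variable is at least $2^{n-1}$. So (F2) gives $|\Sigma|_{2\alpha-1}\le C\delta^2$. If $e=e'$, the two sums cancel except on the diagonal, and
\[
\Sigma=-\frac12\nabla_j\sum_nw_n^2 .
\]
By (F2) with $s=2\alpha>0$ we have $|\sum_nw_n^2|_{2\alpha}\le C\delta^2$, and (F3) completes the proof of \eqref{eq:null}.

\emph{Step 3: couples.} Let $\tau=(e,e')$ and $v=v^\tau$. On the same torus, with scalar coordinates indexed by $\mu,\mu'$, define
\[
\theta=-\Delta^{-1}\dv v,\qquad s^{\mu\mu'}=\Delta^{-1}(\partial_{\mu'}v^\mu-\partial_\mu v^{\mu'}).
\]
Then $v+\nabla\theta-\dv s$ is the Lebesgue average of $v$. By \eqref{eq:null} and (F3), this average, $|\theta|_{2\alpha}$ and $|s|_{2\alpha}$ are all bounded by $C\delta^2N^{-2}$. Hence $r:=v+\nabla\theta-Ds$ obeys the same bound in sup norm.

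If $e=e'$, take $\Theta^\tau=\theta$, $\Theta_n^{\tau,+}=\theta_{>n}$ and $S^{\tau,n}=s_n$. Then $r^\tau=r$, and (a) follows from (F1) because $2\alpha<1$.

If $e\ne e'$, take $\Theta^\tau=\Pi\theta$ and $\Theta_n^{\tau,+}=\Pi\theta_{>n}$. Let $S^{\tau,n}$ be $s_n$ with each diagonal block $(s_n)_{ii}$ replaced by $(s_n)_{ii}-\bE[(s_n)_{ii}\mid x_i]$. These changes preserve antisymmetry and (a). The field $v$ is centered by \eqref{eq:leaf}, so
\[
\bE[r_i\mid x_i]=\nabla_i\bE[\theta\mid x_i]-D_i\bE[s_{ii}\mid x_i].
\]
It follows that $r_i^\tau=r_i-\bE[r_i\mid x_i]$, which proves (b) and (c).
\end{proof}

Let $\Theta$, $\Theta_n^-$, $S^n$ and $S$ be the sums over $\tau$ of the corresponding local objects. Our reference density, which we do not normalize, is
\[
\nu=e^{-\Theta}\bar\rho .
\]
We will apply Lemma \ref{lem:fluct} to sums whose terms are bounded by $M$ times a weight. The lemma bounds the $L^2(p)$ norm of such a sum by $CMh_p$ under two conditions:
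\begin{itemize}
\item[(i)] for each $k\notin J$, the terms that depend on $x_k$ have total weight at most $C/N$;
\item[(ii)] the terms with nonzero conditional mean given $x_J$ have total weight at most $C/N$.
\end{itemize}

\begin{lemma}[Approximate invariance]\label{lem:R}
There are a smooth antisymmetric matrix field $\cS$ and a vector field $R$ such that
\begin{equation}\label{eq:decomp}
b=\nabla\log\nu+\nu^{-1}\dv(\nu\cS)+R,
\end{equation}
and $\int|R|^2dp\le C\delta^2(\cH(p\mid\bar\rho)+1)$ for every probability measure $p$.
\end{lemma}

\begin{proof}
Define
\[
\Xi_{ij}^n=\sum_{\tau:\,A_\tau\cap\{i,j\}\ne\emptyset}\Theta_n^{\tau,+},\qquad
\cS_{ij}=\sum_ne^{\Xi_{ij}^n}S_{ij}^n .
\]
Since $\Xi_{ij}^n=\Xi_{ji}^n$, the field $\cS$ is antisymmetric. The exponential factor removes from $\nu$ the high frequencies in $x_i$ and $x_j$, in the sense that $\nabla_j(\Xi_{ij}^n-\Theta)=-\nabla_j\Theta_n^-$. Therefore
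\[
\big(\nu^{-1}\dv(\nu\cS)\big)_i=\sum_{j,n}e^{\Xi_{ij}^n}\big(D_jS_{ij}^n-S_{ij}^n\nabla_j\Theta_n^-\big)
=(DS)_i+\sum_{\tau,\tau'}Q_i^{\tau,\tau'}+K_i,
\]
where
\[
K_i=\sum_{j,n}\Big(\big(e^{\Xi_{ij}^n}-1-\Xi_{ij}^n\big)D_jS_{ij}^n-\big(e^{\Xi_{ij}^n}-1\big)S_{ij}^n\nabla_j\Theta_n^-\Big).
\]
By \eqref{eq:bsplit} and the definition of $v^{(e,e')}$, the identity \eqref{eq:decomp} holds with
\begin{equation}\label{eq:R}
R=\sum_\tau r^\tau-\sum_{(\tau,\tau')\notin\cT_1\times\cT_1}Q^{\tau,\tau'}-K .
\end{equation}
We show that the $i$th component of each of these three parts has $L^2(p)$ norm at most $C\delta h_p$. Squaring and summing over $i$ then proves the lemma.

For the first part, (i) and (ii) hold with $J=\{i\}$ by \eqref{eq:count} and Lemma \ref{lem:local}(c).

In the second part $\alpha_\tau+\alpha_{\tau'}\ge3\alpha>1$. So \eqref{eq:Q} and Lemma \ref{lem:local}(a) give
\[
|Q_i^{\tau,\tau'}|\le C\delta^2\omega_\tau\omega_{\tau'}\sum_n2^{n(1-3\alpha)}\le C\delta^2\omega_\tau\omega_{\tau'} .
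\]
This term vanishes unless $i\in A_\tau$ and $A_\tau\cap A_{\tau'}\ne\emptyset$. Give it the weight $\omega_\tau\omega_{\tau'}$, and take $J=\{i\}$. If it depends on $x_k$ with $k\neq i$, then either $A_\tau$ contains $i$ and $k$, or $A_{\tau'}$ contains both $k\notin A_\tau$ and a point of $A_\tau$. Thus \eqref{eq:count} gives (i). By \eqref{eq:leaf}, the conditional mean of the term vanishes unless $\tau'$ is exceptional or $|A_\tau\cap A_{\tau'}|\ge2$. Thus \eqref{eq:count} also gives (ii).

For the third part, consider $\Xi_{ij}^n$ with $J=\{i,j\}$. A non-exceptional term whose support meets $J$ in one point has zero conditional mean, so (i) and (ii) again follow from \eqref{eq:count}. Hence
\[
\|\Xi_{ij}^n\|_\infty\le C\delta2^{-n\alpha}\le1,\qquad\|\Xi_{ij}^n\|_{L^2(p)}\le C\delta2^{-n\alpha}h_p .
\]
Lemma \ref{lem:local}(a) and \eqref{eq:count} also give
\[
\|\nabla_j\Theta_n^-\|_\infty\le C\delta2^{n(1-\alpha)},\qquad
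\sum_j\big(2^n\|S_{ij}^n\|_\infty+\|D_jS_{ij}^n\|_\infty\big)\le C\delta2^{n(1-\alpha)} .
\]
Consequently $\|K_i\|_{L^2(p)}\le C\delta^3h_p\sum_n2^{n(1-3\alpha)}\le C\delta^3h_p$.
\end{proof}

It remains to compare $\nu$ with $\bar\rho$. Write $\cI(p\mid\nu)=\int|\nabla\log(p/\nu)|^2dp$.

\begin{lemma}\label{lem:compare}
Let $p$ be a smooth positive probability density and let $H=\cH(p\mid\bar\rho)$. Then
\[
H\le C\,\cI(p\mid\nu)+C\delta^2,\qquad\Big|\int\Theta\,dp\Big|\le C\delta(H+1).
\]
\end{lemma}

\begin{proof}
Let $\psi_i=\sum_{\tau:\,i\in A_\tau}\Theta^\tau$. Then $\|\psi_i\|_\infty\le C\delta\le1/4$, and Lemma \ref{lem:fluct} gives $\|\psi_i\|_{L^2(p)}\le C\delta h_p$. Fix $x_{I\setminus i}$. Let $p^i$ and $\nu^i\propto e^{-\psi_i}\rho_i$ be the conditional probability densities of $x_i$ under $p$ and $\nu$. By Jensen's inequality and \eqref{eq:hell},
\[
\cH(p^i\mid\rho_i)\le\cH(p^i\mid\nu^i)+\int\psi_i(\rho_i-p^i)
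\le\cH(p^i\mid\nu^i)+4\int\psi_i^2p^i+\frac12\cH(p^i\mid\rho_i).
\]
The oscillation of $\log\nu^i$ is bounded by a constant. The log-Sobolev inequality on $\T^d$ is stable under bounded perturbations of the log-density \cite[Proposition 5.1.6]{BGL}, so $\cH(p^i\mid\nu^i)\le C\int|\nabla_i\log(p/\nu)|^2p^i$. Averaging, summing over $i$ and using \eqref{eq:han}, we find
\[
H\le C\,\cI(p\mid\nu)+C\delta^2(H+1).
\]
This gives the first claim when $\delta_0$ is small.

For the second claim, write $\Theta-\bE\Theta=\sum_iZ_i$, where
\[
Z_i=\bE[\psi_i\mid x_1,\dots,x_i]-\bE[\psi_i\mid x_1,\dots,x_{i-1}].
\]
Only exceptional terms contribute to $\bE\Theta$, so $|\bE\Theta|\le C\delta$. Expanded over $\tau$, the sum $Z_i$ satisfies (i) and (ii) with $J=\{i\}$. Thus $\|Z_i\|_\infty\le C\delta$ and $\|Z_i\|_{L^2(p)}\le C\delta h_p$. Let $H_i$ be the mean entropy, relative to $\rho_i$, of the law of $x_i$ given $x_1,\dots,x_{i-1}$ under $p$. The chain rule gives $\sum_iH_i=H$. Since $\int Z_i\,\rho_i(dx_i)=0$, inequality \eqref{eq:hell} yields
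\[
\sum_i|\E_pZ_i|\le C\delta\sum_i\big(h_pH_i^{1/2}+H_i\big)\le C\delta(H+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Put $f_t=p_t/\nu$, $H(t)=\cH(p_t\mid\bar\rho)$ and
\[
\mathcal G(t)=\int\log f_t\,dp_t=H(t)+\int\Theta\,dp_t.
\]
By antisymmetry, $\int\nabla f_t\cdot\dv(\nu\cS)\,dx=0$. Hence \eqref{eq:decomp} and Lemmas \ref{lem:R} and \ref{lem:compare} give, for small $\delta_0$,
\begin{align*}
\mathcal G'(t)&=\int\nabla\log f_t\cdot(b-\nabla\log p_t)\,dp_t
=-\cI(p_t\mid\nu)+\int R\cdot\nabla\log f_t\,dp_t\\
&\le-\frac12\cI(p_t\mid\nu)+\frac12\int|R|^2dp_t\le-cH(t)+C\delta^2 .
\end{align*}
Taking $p_t\equiv\pi_W$ proves \eqref{eq:main}. In general, Lemma \ref{lem:compare} gives $\frac12H-C\delta\le\mathcal G\le\frac32H+C\delta$. Thus $\mathcal G'\le-c'\mathcal G+C\delta$, and Gr\"onwall's lemma proves \eqref{eq:maindyn}.
\end{proof}

The empirical measures $\mu_a=N_a^{-1}\sum_{i\in I_a}\delta_{x_i}$ therefore converge at the Monte Carlo rate.

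\begin{corollary}\label{cor:emp}
Under the assumptions of Theorem \ref{thm:positive}, for $a=1,2$, bounded $\varphi$ and $s>d/2$,
\[
\E_{\pi_W}\Big|\int\varphi\,d(\mu_a-\rho_a)\Big|^2\le\frac{C\|\varphi\|_\infty^2}{N},\qquad
\E_{\pi_W}\|\mu_a-\rho_a\|_{H^{-s}}^2\le\frac{C_s}N .
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:fluct} with $J=\emptyset$, and then sum over Fourier modes.
\end{proof}

Mollification does not increase the $C^\alpha$ norm, and the stationary pair is continuous in $W\in L^\infty$. So for a nonsmooth kernel with $\|W\|_{C^\alpha}\le\delta_0$, sampling converges to the stationary pair however fast the mollification is removed as $N\to\infty$.

\begin{remark}\label{rmk:equal}
If $N_1=N_2$, then all $\tilde m_{ij}$ vanish. In that case $\cS=0$, $R=0$, and $\nu$ is a multiple of the Gibbs measure. The proof of Lemma \ref{lem:compare} then uses only $\|W\|_\infty$, in agreement with \cite{LTZ}.
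\end{remark}

\section{Failure of convergence at the exponent \texorpdfstring{$1/3$}{1/3}}\label{sec:negative}

The cubic terms in \eqref{eq:R} were summable because $3\alpha>1$. We now show that at $\alpha=1/3$, cubic terms produce a force which is absent from \eqref{eq:pde}. Throughout this section $U_1,U_2$ are fixed and
\[
\varepsilon=\frac1{N_2}-\frac1{N_1}.
\]

\subsection{The effective interaction}

\begin{theorem}\label{thm:ratchet}
Let $W$, $G_1$, $G_2$ be smooth and even, and let $\eta>0$. There are smooth even kernels $W^\lambda$, $\lambda=1,2,\dots$, with
\[
\|W^\lambda-W\|_{C^{1/3}}\le\eta,\qquad\|W^\lambda-W\|_\infty\to0,
\]
such that for all $N_1,N_2\ge2$ the measures $\pi_{W^\lambda}$ converge weakly, as $\lambda\to\infty$, to $\pi_{\widetilde W}$, where
\[
\widetilde W=(W_1+\varepsilon G_1,\ W_2-\varepsilon G_2,\ W_c).
\]
\end{theorem}

For given $N_1\ne N_2$, the first two components of $\widetilde W$ are thus arbitrary smooth even functions.

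\begin{proof}
\emph{Step 1: the kernels.} Fix a large integer $M$ and put $\gamma=(2/M)^{1/3}$. For $l=1,\dots,Md$, let $\mathbf e_l$ run cyclically through the standard basis of $\R^d$, and let $\xi_l=4^l\mathbf e_l$. Define
\begin{equation}\label{eq:Wlambda}
\begin{split}
W_c^\lambda(y)&=W_c(y)+2\gamma\sum_l(4^l\lambda)^{-1/3}\cos(\lambda\xi_l\cdot y),\\
W_a^\lambda(y)&=W_a(y)+2\gamma\sum_l(4^l\lambda)^{-1/3}\big(\mathbf e_l\cdot\nabla G_a(y)\big)\sin(\lambda\xi_l\cdot y),\qquad a=1,2.
\end{split}
\end{equation}
These kernels are even and converge uniformly to $W$. For $h>0$ one has
\[
\sum_l(4^l\lambda)^{-1/3}\min(2,4^l\lambda h)\le Ch^{1/3}
\]
with an absolute constant. Hence $\|W^\lambda-W\|_{C^{1/3}}\le C(d,G_1,G_2)\gamma$, which is at most $\eta$ when $M$ is large. From now on $M,N_1,N_2$ are fixed.

Let $\mathbf f_1,\dots,\mathbf f_N$ be the standard basis of $\R^N$, and identify $\R^{dN}$ with $\R^d\otimes\R^N$. To each $l$ and each ordered pair $(i,j)$ with $i\neq j$, attach
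\[
k=\xi_l\otimes(\mathbf f_i-\mathbf f_j),\qquad u_k=\xi_l\otimes(m_{ij}\mathbf f_i-m_{ji}\mathbf f_j),
\]
and the amplitude
\[
c_k(x)=\gamma4^{-l/3}\times
\begin{cases}-\ii\,\mathbf e_l\cdot\nabla G_a(x_i-x_j),&i,j\in I_a,\\ 1,&i,j\text{ in different species}.\end{cases}
\]
Note that $u_{-k}=-u_k$ and $c_{-k}=\overline{c_k}$. The drift for the kernels $W^\lambda$ is
\[
b^\lambda(x)=b(x)+\lambda^{2/3}B(x,\lambda x)+O(\lambda^{-1/3}),\qquad B(x,z)=-\ii\sum_kc_k(x)u_ke^{\ii k\cdot z}.
\]

\emph{Step 2: homogenization.} Let $\chi_1=-\Delta_z^{-1}B$. Then
\[
(B\cdot\nabla_z)\chi_1=-\ii\sum_{k,k'}c_kc_{k'}\frac{k\cdot u_{k'}}{|k|^2}\,u_k\,e^{\ii(k+k')\cdot z}.
\]
The average of this expression in $z$ is $\ii\sum_k|c_k|^2|k|^{-2}(k\cdot u_k)u_k$. It vanishes because the summand is odd in $k$. We can therefore solve $\Delta_z\chi_2=-(B\cdot\nabla_z)\chi_1$. The average of $(B\cdot\nabla_z)\chi_2$ in $z$ is
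\begin{equation}\label{eq:Bbar}
\bar B(x)=\ii\sum_{k+k'+k''=0}c_kc_{k'}c_{k''}\frac{(k\cdot u_{k'})(k''\cdot u_{k''})}{|k|^2|k''|^2}\,u_k .
\end{equation}
Finally, solve $\Delta_z\chi_3=\bar B-(B\cdot\nabla_z)\chi_2$. We take each $\chi_s$ with zero average in $z$. It is a trigonometric polynomial in $z$ with coefficients smooth in $x$. For smooth $\varphi$ put
\[
\varphi^\lambda(x)=\varphi(x)+\sum_{s=1}^3\lambda^{-1-s/3}\chi_s(x,\lambda x)\cdot\nabla\varphi(x).
\]
When the generator is applied to $\varphi^\lambda$, the terms of order $\lambda^{2/3}$ and $\lambda^{1/3}$ cancel by the equations for $\chi_1$ and $\chi_2$. The equation for $\chi_3$ then gives, uniformly in $x$,
\[
(\Delta+b^\lambda\cdot\nabla)\varphi^\lambda=\Delta\varphi+(b+\bar B)\cdot\nabla\varphi+O(\lambda^{-1/3}).
\]
By \eqref{eq:stat}, every weak limit point of $\pi_{W^\lambda}$ is the invariant measure for the drift $b+\bar B$.

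\emph{Step 3: computation of $\bar B$.} If $k+k'+k''=0$, then a particle that occurs in one of the three modes occurs in at least two. So the modes lie either on a single pair or on the three sides of a triangle. The first case is impossible, because $\pm\xi_l\pm\xi_{l'}\pm\xi_{l''}$ never vanishes. In the second case the modes have the same $l$ and are oriented cyclically.

Consider a triangle whose vertices, relabelled $1,2,3$, satisfy $1,2\in I_1$ and $3\in I_2$. Put $m=1/(N_1-1)$, $\sigma=1/N_2$ and $\sigma'=1/N_1$. Omitting the common factor $\xi_l$, the modes of one orientation are
\begin{align*}
k_1&=\mathbf f_1-\mathbf f_2,&k_2&=\mathbf f_2-\mathbf f_3,&k_3&=\mathbf f_3-\mathbf f_1,\\
u_1&=m(\mathbf f_1-\mathbf f_2),&u_2&=\sigma\mathbf f_2-\sigma'\mathbf f_3,&u_3&=\sigma'\mathbf f_3-\sigma\mathbf f_1 .
\end{align*}
They satisfy $|k_s|^2=2$ and
\[
(k_s\cdot u_t)_{s,t}=\begin{pmatrix}2m&-\sigma&-\sigma\\-m&\sigma+\sigma'&-\sigma'\\-m&-\sigma'&\sigma+\sigma'\end{pmatrix}.
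\]
Summing over the six permutations $(s,t,r)$ of $(1,2,3)$, we get
\begin{equation}\label{eq:triangle}
\begin{split}
\sum(k_s\cdot u_t)(k_r\cdot u_r)u_s&=-2\sigma(\sigma+\sigma')u_1-m(\sigma+3\sigma')(u_2+u_3)\\
&=m\sigma(\sigma'-\sigma)(\mathbf f_1-\mathbf f_2).
\end{split}
\end{equation}
The product of the three amplitudes is $-\ii\gamma^34^{-l}\,\mathbf e_l\cdot\nabla G_1(x_1-x_2)$. The opposite orientation contributes the complex conjugate term. Hence this triangle and this $l$ contribute
\[
-\frac{\gamma^3}2\,\varepsilon m\sigma\,\big(\mathbf e_l\cdot\nabla G_1(x_1-x_2)\big)\,\mathbf e_l\otimes(\mathbf f_1-\mathbf f_2)
\]
to \eqref{eq:Bbar}. Now sum over $l$ and over the $N_2=1/\sigma$ choices of the third vertex, and use $M\gamma^3=2$. The result is $-\varepsilon m\nabla G_1(x_1-x_2)\otimes(\mathbf f_1-\mathbf f_2)$. This is exactly the force on the pair $\{1,2\}$ due to the kernel $\varepsilon G_1$.

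Exchanging the species, triangles with two vertices in $I_2$ give the kernel $-\varepsilon G_2$. Triangles within one species contribute nothing, by \eqref{eq:triangle} with $\sigma=\sigma'=m$. Thus $b+\bar B$ is the drift for $\widetilde W$.
\end{proof}

\subsection{Collapse for a fixed kernel}

We next iterate Theorem \ref{thm:ratchet} to obtain a counterexample that does not depend on the particle numbers. Let $G(y)=\sum_{\mu=1}^d(1-\cos y^\mu)$ and
\[
\Gamma(x)=\sum_{a=1}^2\frac1{N_a-1}\sum_{\{i,j\}\subset I_a}G(x_i-x_j).
\]
The function $\Gamma$ is nonnegative, and it vanishes exactly when each species occupies a single point.

\begin{theorem}\label{thm:collapse}
For every $0<\eta\le1/8$ there are even kernels $W\in C^{1/3}$ and a sequence $W^{(n)}$ of their Fourier partial sums, with $\|W^{(n)}\|_{C^{1/3}}\le\eta$ and $W^{(n)}\to W$ in $C^{1/3}$, such that for all $N_1>N_2\ge2$,
\[
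\lim_{n\to\infty}\int\Gamma\,d\pi_{W^{(n)}}=0,\qquad
\lim_{n\to\infty}\cH(\pi_{W^{(n)}}\mid\bar\rho^{(n)})=\infty .
\]
Here $\bar\rho^{(n)}$ is the tensorized stationary pair for $W^{(n)}$.
\end{theorem}

We need to know that a strong attraction causes collapse even when the rest of the drift is not a gradient.

\begin{lemma}\label{lem:sync}
Let $b$ be a smooth vector field on $\T^{dN}$, and let $\pi^L$ be the invariant measure for the drift $b-L\nabla\Gamma$. Then $\int\Gamma\,d\pi^L\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $\pi^\infty$ be a weak limit point. Testing stationarity with $\Gamma$ gives $L\int|\nabla\Gamma|^2d\pi^L\le C$, so $\nabla\Gamma=0$ on the support of $\pi^\infty$. Testing with $\log\pi^L+L\Gamma$ and using the Cauchy-Schwarz inequality gives
\[
\int|\nabla\log\pi^L+L\nabla\Gamma|^2d\pi^L\le\|b\|_\infty^2.
\]
Hence, for any coordinate derivative $\partial$ and any smooth $0\le\phi\le1$,
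\[
\|b\|_\infty^2\ge2L\int\phi\,\partial\Gamma\,\partial\pi^L\,dx=-2L\int\partial(\phi\,\partial\Gamma)\,d\pi^L .
\]
It follows that $\int\phi\,\partial^2\Gamma\,d\pi^\infty\ge0$, so $\partial^2\Gamma\ge0$ on the support of $\pi^\infty$.

Fix a species $a$ and a direction $\mu$, and put $\zeta=\sum_{j\in I_a}e^{\ii x_j^\mu}$. For $\partial=\partial/\partial x_i^\mu$ with $i\in I_a$,
\[
(N_a-1)\,\partial\Gamma=\operatorname{Im}\big(e^{\ii x_i^\mu}\bar\zeta\big),\qquad
(N_a-1)\,\partial^2\Gamma=\operatorname{Re}\big(e^{\ii x_i^\mu}\bar\zeta\big)-1 .
\]
On the support of $\pi^\infty$, the number $e^{\ii x_i^\mu}\bar\zeta$ is thus real and at least $1$. Hence $e^{\ii x_i^\mu}=\zeta/|\zeta|$ for all $i\in I_a$, and so $\Gamma=0$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Start from $W^{(0)}=0$, and suppose that the trigonometric polynomials $W^{(n-1)}$ have been constructed. Consider the finitely many pairs $2\le N_2<N_1\le n+2$, for which $\varepsilon>0$. By Lemma \ref{lem:sync}, there is an $L$ such that for all these pairs, $\Gamma$ has mean less than $1/n$ under the invariant measure for the kernels $W^{(n-1)}+\varepsilon L(G,G,0)$.

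Apply Theorem \ref{thm:ratchet} to $W^{(n-1)}$, with $G_1=LG$, $G_2=-LG$ and tolerance $2^{-n}\eta$. Take $W^{(n)}=W^\lambda$ with $\lambda$ so large that $\int\Gamma\,d\pi_{W^{(n)}}<1/n$ for the same pairs. By \eqref{eq:Wlambda}, $W^{(n)}-W^{(n-1)}$ consists of trigonometric polynomials. Increasing $\lambda$, we may also assume that all their frequencies exceed those of $W^{(n-1)}$.

The sequence converges in $C^{1/3}$ to some $W$, of which the $W^{(n)}$ are Fourier partial sums. The first limit holds by construction. For the second, recall that $\cH(p\mid q)\ge-p(E)\log q(E)-\log2$ for every event $E$. Take $E=\{\Gamma<s\}$, and let first $n\to\infty$ and then $s\to0$. The claim follows because the densities $\bar\rho^{(n)}$ are bounded uniformly in $n$ and $\{\Gamma=0\}$ is Lebesgue null.
\end{proof}

In particular, Theorem \ref{thm:positive} is false for every $\alpha\le1/3$ and every $\kappa>1$. The failure is also visible in the empirical measures. Take $\eta$ small, let $N_2\to\infty$, and use the kernels $W^{(N_2)}$. If $N_1=N_2$, the empirical measures converge to the stationary pair for $W$, by Remark \ref{rmk:equal}. If $N_1=N_2+1$, the construction gives $\int\Gamma\,d\pi_{W^{(N_2)}}<1/N_2$, so both empirical measures are asymptotically Dirac masses.

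\section{Sampling with bounded kernels by heat bath updates}\label{sec:bath}

The ratchet needs particles to diffuse across the oscillations of the kernel. This suggests a sampler that moves by jumps. In this section the state space is $\R^d$ or $\T^d$, the functions $e^{-U_a}$ are integrable, and the even kernels are only bounded and measurable. At each step we choose $i\in I$ uniformly and redraw $x_i$ from the density
\[
q_i(y\mid x)\propto\exp\Big(-U_i(y)-\sum_{j\ne i}m_{ij}W_{ij}(y-x_j)\Big).
\]
For $N_1=N_2$ this is the Gibbs sampler of the measure in \cite{LTZ}. Otherwise the $q_i$ are in general not the conditional densities of any joint law.

\begin{theorem}\label{thm:bath}
There are absolute constants $\delta_0,C>0$ such that, if $\delta:=\|W\|_\infty\le\delta_0$, then for all $N_1,N_2\ge2$ this chain has a unique invariant probability measure $\pi$, and
\[
\cH(\pi_J\mid\bar\rho_J)\le\frac{C\delta^2|J|}{\min(N_1,N_2)}\qquad\text{for every }J\subset I .
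\]
\end{theorem}

The proof uses the convexity argument that is standard for Gibbs samplers; see for example \cite{Marton}.

\begin{proof}
We have $q_i\propto\rho_ie^{-\psi_i}$, where
\[
\psi_i(y)=\sum_{j\ne i}m_{ij}\big(W_{ij}(y-x_j)-W_{ij}*\rho_j(y)\big),\qquad|\psi_i|\le4\delta .
\]
Thus $C^{-1}\rho_i\le q_i\le C\rho_i$, and Doeblin's condition gives existence and uniqueness of $\pi$. Conditionally on a sequence of chosen indices that contains every index, the final law is at most $C^N\bar\rho$, as one sees by considering the last update of each particle. Hence $\pi\le C^N\bar\rho$, and $H_J:=\cH(\pi_J\mid\bar\rho_J)$ is finite.

Let $\pi^{(i)}$ be the law obtained from $\pi$ by updating particle $i$. Updates outside $J$ do not change $\pi_J$, so invariance gives $\pi_J=|J|^{-1}\sum_{i\in J}\pi^{(i)}_J$. By convexity and the chain rule,
\[
|J|H_J\le\sum_{i\in J}\big(H_{J\setminus i}+\E_\pi\cH(q_i\mid\rho_i)\big).
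\]
Apply the second form of \eqref{eq:han} on $J$, and bound $\cH(q_i\mid\rho_i)$ by the $\chi^2$ divergence. This gives
\[
H_J\le\sum_{i\in J}\E_\pi\cH(q_i\mid\rho_i)\le C\sum_{i\in J}\int\E_\pi\big[\psi_i(y)^2\big]\rho_i(dy).
\]
For fixed $y$, the function $\psi_i(y)$ is a sum of two averages, one over each species, and both have mean zero under $\bar\rho$. Applying Lemma \ref{lem:fluct} separately to $\pi_{I_1}$ and $\pi_{I_2}$, we obtain
\[
H_J\le C\delta^2|J|\,T,\qquad T=\frac{H_{I_1}+1}{N_1}+\frac{H_{I_2}+1}{N_2}.
\]
The choices $J=I_1$ and $J=I_2$ give $T\le2C\delta^2T+N_1^{-1}+N_2^{-1}$. For small $\delta_0$ it follows that $T\le4/\min(N_1,N_2)$, which proves the claim.
\end{proof}

\begin{remark}
Theorem \ref{thm:bath} allows the whole space and any ratio $N_1/N_2$. Theorem \ref{thm:positive} is proved only on the torus, and its smallness condition depends on a bound for this ratio. We do not know whether that dependence can be removed.
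\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BLP} A. Bensoussan, J.-L. Lions and G. Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BJW} D. Bresch, P.-E. Jabin and Z. Wang. On mean-field limits and quantitative estimates with a large class of singular kernels: application to the Patlak-Keller-Segel model. \emph{C. R. Math.}, 357, 2019.
\bibitem{CC} G. Cannizzaro and K. Chouk. Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential. \emph{Ann. Probab.}, 46, 2018.
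\bibitem{CET} P. Constantin, W. E and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.}, 165, 1994.
\bibitem{DD} F. Delarue and R. Diel. Rough paths and 1d SDE with a time dependent distributional drift: application to polymers. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem{DGR} M. G. Delgadino, R. Gvalani and M. Rosenzweig. Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert-Schmidt regime. arXiv:2609.02743, 2026.
\bibitem{DJ} M. Duerinckx and P.-E. Jabin. Singular mean-field limits for fluctuations around equilibrium. arXiv:2605.28979, 2026.
\bibitem{Eyink} G. L. Eyink. Energy dissipation without viscosity in ideal hydrodynamics I. Fourier analysis and local energy transfer. \emph{Phys. D}, 78, 1994.
\bibitem{FIR} F. Flandoli, E. Issoglio and F. Russo. Multidimensional stochastic differential equations with distributional drift. \emph{Trans. Amer. Math. Soc.}, 369, 2017.
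\bibitem{GIP} M. Gubinelli, P. Imkeller and N. Perkowski. Paracontrolled distributions and singular PDEs. \emph{Forum Math. Pi}, 3, 2015.
\bibitem{GLM} A. Guillin, P. Le Bris and P. Monmarch\'e. Uniform in time propagation of chaos for the 2D vortex model and other singular stochastic systems. arXiv:2108.08675, 2021.
\bibitem{Ivlev} A. V. Ivlev, J. Bartnick, M. Heinen, C.-R. Du, V. Nosenko and H. L\"owen. Statistical mechanics where Newton's third law is broken. \emph{Phys. Rev. X}, 5, 2015.
\bibitem{JW} P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. \emph{Invent. Math.}, 214, 2018.
\bibitem{LL} D. Lacker and L. Le Flem. Sharp uniform-in-time propagation of chaos. \emph{Probab. Theory Related Fields}, 187, 2023.
\bibitem{LYZ} D. Lacker, L. C. Yeung and F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882, 2024.
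\bibitem{LTZ} L. Li, Y. Tang and J. Zhang. Solving stationary nonlinear Fokker-Planck equations via sampling. arXiv:2310.00544, 2023.
\bibitem{Marton} K. Marton. Logarithmic Sobolev inequalities in discrete product spaces. \emph{Combin. Probab. Comput.}, 28, 2019.
\bibitem{Reimann} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.}, 361, 2002.
\bibitem{WZ} Z. Wang and X. Zhao. Uniform partition-function estimates for Coulomb modulated energy at all positive temperatures. arXiv:2609.00867, 2026.
\end{thebibliography}

\end{document}
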